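\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bv}{\mathbf v}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Minimax estimation of the signed response in nonparametric regression with additive and multiplicative noise:\\ the benefit of long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
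\maketitle

\begin{abstract}
In regression with additive and centered multiplicative Gaussian noise, the usual target is the square of the response, because independent errors erase its sign. We show that serial correlation in the multiplicative noise identifies the response itself, up to one global sign. We determine the minimax rate of convergence in probability, with no logarithmic gap, for arbitrary spectral densities of the two noises subject to mild conditions. Long memory in the multiplicative noise makes estimation \emph{faster}. For smoothness $s$, white additive noise and memory parameter $\alpha<1/2$, the squared rate is $N^{-2s(1-\alpha)/(2s+1-\alpha)}$, against $N^{-2s/(4s+1)}$ under short memory. The rates are attained by a polynomial-time spectral estimator that adapts to the smoothness and the amplitude of the response. Under long memory, its shape is recovered at the optimal rate without knowledge of the noise level or of either covariance.
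\\

{\bf AMS Subject Classification: 62G08, 62G20, 62M15, 62H25}
\end{abstract}

\section{Introduction}

We study the regression model
\begin{equation}\label{model}
y_i=f(t_i)\eps_i+\sigma z_i,\qquad i=1,2,\dots,N,
\end{equation}
in which $\sigma>0$, the design points $t_i$ are i.i.d.\ with a known density $g$ on $[0,b]$, and $\{\eps_i\}$, $\{z_i\}$ are stationary Gaussian sequences with mean zero, variance one and autocovariances $\gamma_1$, $\gamma_2$. The three sequences are independent. From the pairs $(t_i,y_i)$ we wish to recover the real-valued response $f$, which may vanish and change sign.

Work on this model concerns $f^2$. It includes the variance function estimators of Brown and Levine~(2007), Cai and Wang~(2008) and Shen, Gao, Witten and Han~(2020), and the wavelet estimators of Chesneau, El Kolei, Kou and Navarro~(2020). For independent $\eps_i$ no other target is available, since $f$ and $|f|$ produce the same distribution. Kulik and Wichelhaus~(2011) estimate a conditional variance under long memory. Benhaddou~(2020), which is our starting point, estimates $f^2$ in \eqref{model} when both noises have long memory.

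In this literature dependence is an obstacle. In ordinary regression with fixed design and error covariances of order $h^{-\alpha}$, the squared rate deteriorates to $N^{-2s\alpha/(2s+\alpha)}$ (Hall and Hart~(1990), Wang~(1996)). With random design, the damage is confined to the average of the regression function (Efromovich~(1999), Yang~(2001), Kulik and Raimondo~(2009)). In model \eqref{model}, however, dependence also carries information:
\[
\EE[y_iy_j\mid t_i,t_j]=f(t_i)f(t_j)\gamma_1(i-j)+\sigma^2\gamma_2(i-j).
\]
These products see the sign of $f$, and estimators built from the $y_i^2$ discard them.

Our aim is to find exactly how well $f$ can be estimated. For general spectral densities we prove that the minimax rate is $\rho_N+\delta_N$. The first term solves one equation in the eigenvalues of the covariance of the multiplicative noise, and does not depend on the additive noise. The second comes from the subproblem in which $f$ is constant. If the additive noise is white and the multiplicative noise has memory parameter $\alpha\in(0,1)$, the squared rate is
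\[
N^{-\frac{2s(1-\alpha)}{2s+1-\alpha}}\quad(\alpha<\tfrac12),\qquad
(N\ln N)^{-\frac{2s}{4s+1}}\quad(\alpha=\tfrac12),\qquad
N^{-\frac{2s}{4s+1}}\quad(\alpha>\tfrac12).
\]
The first expression is the classical long-memory rate with $\alpha$ replaced by $1-\alpha$, so it improves as the memory grows. At every fixed nonconstant $f$, the same estimator converges at the ordinary regression rate. To our knowledge, estimation of the signed response in \eqref{model} has not been treated before.

The closest methods come from principal component analysis. Deleting diagonal terms is standard for sparse functional data (Yao, M\"uller and Wang~(2005)) and in subspace estimation (Cai, Li, Chi, Poor and Chen~(2021)). Bathia, Yao and Ziegelmann~(2010) remove white noise by using lagged covariances. Optimal rates for eigenfunctions from independent curves are given by Hall, M\"uller and Wang~(2006), Amini and Wainwright~(2012) and Yan and Yao~(2026). The factor $x^2/(1+x)$ in our rate equation is familiar from spiked models (Birnbaum, Johnstone, Nadler and Paul~(2013)), and the scalar subproblem is of the type studied by Sabel and Schmidt-Hieber~(2014). In our problem there are no independent replicates, each random multiple of $f$ is seen at a single point, and the hardest $f$ tend to zero with $N$.

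\section{Estimation Algorithm}

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(g)$, and $\bar f=\langle f,1\rangle$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_{sp}$ and $\|\cdot\|_F$. We write $D_x$ for the diagonal matrix with diagonal $x$, $\diag K$ for the vector of diagonal entries of $K$, and $K^\circ$ for $K$ with its diagonal set to zero. For symmetric $M$, $\bv(M)$ is a unit eigenvector for an eigenvalue of largest modulus. The covariance matrices of $\eps=(\eps_i)_{i\le N}$ and $z=(z_i)_{i\le N}$ are $\Gamma_1$ and $\Gamma_2$. Since $f$ and $-f$ are indistinguishable, the losses for the response and for its shape are
\[
d(\tilde f,f)=\min_\pm\|\tilde f\pm f\|,\qquad
d_0(\tilde f,f)=\min_{c_1,c_2\in\RR}\|f-c_1-c_2\tilde f\|\le d(\tilde f,f).
\]

Fix an integer $s_0\ge1$. For dyadic $m\ge2$, let $\cS_m$ be the space of piecewise polynomials of degree at most $s_0$ on $m$ equal cells of $[0,b]$. Let the column vector $\Phi_m$ be an orthonormal basis of $\{\varphi\in\cS_m:\bar\varphi=0\}$. Put $\cR=\{1,\frac12,\frac14,\dots\}\cap[1/N,1]$.

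Draw independent labels $\ell_i$, uniform on $\{1,2,3\}$, and set $\chi_{ki}=3\,\II(\ell_i=k)$. For a symmetric matrix $K$ and a vector of functions $\Phi$, define
\begin{equation}\label{Mk}
M_k(K,\Phi)=\sum_{i\ne j}K_{ij}\,\chi_{ki}\chi_{kj}\,y_iy_j\,\Phi(t_i)\Phi(t_j)^T .
\end{equation}
The algorithm uses a deterministic dictionary $\cK$ of $O(\ln^3N)$ symmetric matrices with $0\preceq K\preceq I$. When $\Gamma_1$ is known we take
\begin{equation}\label{dict1}
\cK=\{K_r:r\in\cR\},\qquad K_r=r^2\Gamma_1(I+r^2\Gamma_1)^{-1}.
\end{equation}

\medskip\noindent
{\bf Step 1 (candidate shapes).} Let $\cV$ be the span of the functions $\bv(M_1(K,\Phi_m))^T\Phi_m$ over all $K\in\cK$ and all dyadic $m\in[2,N]$. Let $\Phi_\cV$ be an orthonormal basis of $\cV$.

\medskip\noindent
{\bf Step 2 (shape).} Let $\widehat K$ maximize $\|M_2(K,\Phi_\cV)\|_{sp}-\|K\|_F^2$ over $\cK$. Put $\widehat\varphi=\bv(M_2(\widehat K,\Phi_\cV))^T\Phi_\cV$.

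\medskip\noindent
{\bf Step 3 (level and amplitude).} Write $\Sigma_r=r^2\Gamma_1+\Gamma_2$ and $\|L\|_r=\|\Sigma_r^{1/2}L\Sigma_r^{1/2}\|_F$. Let $L_r$ minimize $\|L\|_r$ among symmetric matrices with zero diagonal and $\Tr(L\Gamma_1)=1$. With $e_1=(1,0)^T$, put
\[
T_r=M_3\big(L_r,(1,\widehat\varphi)^T\big)-\sigma^2\Tr(L_r\Gamma_2)\,e_1e_1^T .
\]
Let $\hat r$ be the largest $r\in\cR$ such that $\|T_r\|_{sp}\ge r^2$, and set
\begin{equation}\label{est}
\widehat\beta=\min\big\{\|T_{\hat r}\|_{sp}^{1/2},\,8\hat r\big\}\,\bv(T_{\hat r}),\qquad
\widehat f=\widehat\beta_1+\widehat\beta_2\widehat\varphi .
\end{equation}
If there is no such $r$, set $\widehat f=0$.

\medskip
Only eigenvector and least squares computations are involved. Our results rest on the following conditions.

\medskip\noindent
{\bf Assumption A.1.} The density $g$ is bounded above and away from zero on $[0,b]$.

\medskip\noindent
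{\bf Assumption A.2.} For $k=1,2$, $\gamma_k(h)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm ih\lambda}w_k(\lambda)d\lambda$, where $\int w_k\ln(1+w_k)<\infty$. The density $w_1$ is not a.e.\ constant, and $w_2\ge\kappa$ for some $\kappa>0$.

\medskip\noindent
{\bf Assumption A.3.} For some $0<s\le s_0$ and $A>0$, the response belongs to
\[
\cF=\big\{f:\ \|f\|_\infty\le1,\ \dist(f,\cS_m)\le Am^{-s}\text{ for all dyadic }m\ge2\big\}.
\]

\begin{remark}
Any other bound on $\|f\|_\infty$ reduces to this one by rescaling. The approximation condition holds on H\"older and Sobolev balls of smoothness $s$. Our lower bounds use only small constants and smooth bumps, so the results apply to those balls too.
\end{remark}

\begin{remark}
The condition that $w_1$ is not constant is necessary. If $w_1\equiv1$ and $\psi_1,\psi_2$ have disjoint supports, then $\psi_1+\psi_2$ and $\psi_1-\psi_2$ give the same law, and no estimator is consistent for the loss $d$.
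\end{remark}

\section{Asymptotic minimax and adaptivity: the general stationary case}

Constants $c,C>0$ may depend on $s,s_0,A,b,g,\sigma,w_1,w_2$, but not on $N$, $f$, $r$ or $m$. Following Stone~(1982), we measure rates in probability. Thus $X_N=O_P(a_N)$, where $a_N$ may depend on $f$, means
\[
\lim_{H\to\infty}\limsup_{N\to\infty}\sup_{f\in\cF}\Pr(|X_N|>Ha_N)=0 .
\]
All statements are for $N$ large enough. Let $\mu_j$ be the eigenvalues of $\Gamma_1$ and $\nu_j$ those of $\Gamma_2^{-1}\Gamma_1$. Define
\begin{equation}\label{Jn}
J(r)=\sum_{j=1}^N\frac{r^2\mu_j^2}{1+r^2\mu_j},\qquad
n(r)=\sum_{j=1}^N\Big(\frac{r^2\nu_j}{1+r^2\nu_j}\Big)^2,
\end{equation}
\begin{equation}\label{rates}
\rho_N(r)=J(r)^{-\frac s{2s+1}},\qquad
\delta_N(r)=\max_{r\le x\le1}\frac x{\sqrt{1+n(x)}} .
\end{equation}
Let $\rho_N$ be the unique solution of $\rho_N(r)=r$, and let $\delta_N=\delta_N(0)$.

The quantity $J(r)$ is the total variance of $\eps$ that can be explained by observing $r\eps$ in standard white noise. It acts as the sample size for a response of amplitude $r$. For $x\ge1$,
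\begin{equation}\label{scal}
J(r)\le J(xr)\le x^2J(r),\qquad n(r)\le n(xr)\le x^4n(r).
\end{equation}
Since $\sum\mu_j=N$, Jensen's inequality gives, for $r\le1$,
\begin{equation}\label{range}
Nr^2/2\le J(r)\le N,\qquad\text{and hence}\qquad N^{-\frac s{2s+1}}\le\rho_N\le CN^{-\frac s{4s+1}}.
\end{equation}

\begin{theorem}\label{th:lower}
Let Assumptions {\bf A.1--A.3} hold. With the infimum taken over all, possibly randomized, estimators,
\begin{equation}\label{low1}
\inf_{\tilde f}\sup_{f\in\cF}\Pr\big(d(\tilde f,f)\ge c(\rho_N+\delta_N)\big)\ge c .
\end{equation}
Moreover, there is a constant $r_0>0$ such that, for $\rho_N\le r\le r_0$,
\begin{equation}\label{low2}
\inf_{\tilde f}\ \sup_{f\in\cF,\ \|f-\bar f\|\ge r}\Pr\big(d_0(\tilde f,f)\ge c\rho_N(r)\big)\ge c .
\end{equation}
\end{theorem}

For the upper bound, call a matrix $0\preceq K\preceq I$ \emph{matched to} $r\in(0,1]$ if
\begin{equation}\label{match}
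\max_iK_{ii}\le Cr^2,\qquad \|K\|_F^2\le Cr^2J(r),\qquad cJ(r)\le\Tr(K^\circ\Gamma_1)\le CJ(r).
\end{equation}
Put $q_k(K)=\sum_{i\ne j}K_{ij}\chi_{ki}\chi_{kj}\eps_i\eps_j$. The next three lemmas assume {\bf A.1--A.3}.

\begin{lemma}\label{lem:signal}
The matrix $K_r$ in \eqref{dict1} is matched to $r$. If $K$ is any matrix matched to $r$, then for all $x>0$,
\[
\Pr\big(|q_k(K)|\le xJ(r)\big)\le C\sqrt x+\frac C{x^2J(r)} .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $K$ be matched to $r$, let $\ln^3N\le m\le N$, and put $\theta=\langle f,\Phi_m\rangle$. For every fixed $\eta>0$,
\[
\big\|M_1(K,\Phi_m)-q_1(K)\theta\theta^T\big\|_{sp}
=O_P\Big((r+|\theta|)\sqrt{mJ(r)}+m(1+rN^\eta)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:scale}
For $0<r\le1$ one has $n(r)\ge cNr^4$. If also $r\ge\|f\|/4$, then, with $\beta=(\bar f,\langle f,\widehat\varphi\rangle)^T$,
\[
\EE\|T_r-\beta\beta^T\|_{sp}\le Cr^2/\sqrt{n(r)} .
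\]
\end{lemma}

\begin{theorem}\label{th:upper}
Let Assumptions {\bf A.1--A.3} hold. Suppose that $\cK$ contains a matrix matched to each $r\in\cR$, as \eqref{dict1} does. Put $R=\|f-\bar f\|$. Then
\begin{align}
d_0(\widehat\varphi,f)&=O_P\big(\rho_N(R\vee\rho_N)\big),\label{up1}\\
d(\widehat f,f)&=O_P\big(\rho_N(R\vee\rho_N)+\delta_N(R)\big).\label{up2}
\end{align}
In particular $d(\widehat f,f)=O_P(\rho_N+\delta_N)$. Hence the minimax rate over $\cF$ is $\rho_N+\delta_N$ for the response and $\rho_N$ for its shape.
\end{theorem}

\begin{remark}
The estimator does not use $s$, $A$ or $R$, and pays no logarithmic price for this. If $R$ is bounded away from zero, then \eqref{range} and Lemma~\ref{lem:scale} turn \eqref{up2} into $O_P(N^{-s/(2s+1)})$, which is optimal by \eqref{low2}.
\end{remark}

\begin{remark}
Lemma~\ref{lem:scale} gives $\delta_N\le CN^{-1/4}$. If $\sum_h\gamma_1(h)^2<\infty$, then $J(r)\asymp Nr^2$, so the minimax rate is $N^{-s/(4s+1)}$ whatever the additive noise. By \eqref{range}, short memory is the least favorable case under {\bf A.2}.
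\end{remark}

\begin{remark}
If the additive noise is white, then $\Tr(L_r\Gamma_2)=0$ and the algorithm does not use $\sigma$. Then $N^{-1}\sum y_i^2-\|\widehat f\|^2$ is a consistent estimator of $\sigma^2$. When both noises are i.i.d., only $f^2+\sigma^2$ is identifiable.
\end{remark}

\section{Asymptotic minimax and adaptivity: the long-memory case}

{\bf Assumption A.4.} For $k=1,2$, $w_k(\lambda)\asymp|\lambda|^{\alpha_k-1}$ on $[-\pi,\pi]$, where $0<\alpha_1<1$ and $0<\alpha_2\le1$.

\medskip\noindent
This implies {\bf A.2}. It holds for fractional Gaussian noise and for invertible FARIMA processes with long memory, whose autocovariances decay like $h^{-\alpha_k}$. The case $\alpha_2=1$ includes white noise. Let $\mathbb F$ be the unitary discrete Fourier matrix, with frequencies indexed by $l\in\mathbb Z/N\mathbb Z$, and put $[l]=1+\dist(l,N\mathbb Z)$.

\begin{lemma}\label{lem:fourier}
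Under {\bf A.4}, $c\,\Omega_k\preceq\mathbb F\Gamma_k\mathbb F^*\preceq C\,\Omega_k$, where $\Omega_k$ is diagonal with entries $(N/[l])^{1-\alpha_k}$.
\end{lemma}

\begin{theorem}\label{th:lm}
Let Assumptions {\bf A.1}, {\bf A.3} and {\bf A.4} hold. The squared minimax rate for the response is $\rho_N^2+\delta_N^2$, and it is attained by \eqref{est}. Here
\[
\rho_N^2\asymp\begin{cases}
N^{-\frac{2s(1-\alpha_1)}{2s+1-\alpha_1}},&\alpha_1<\frac12,\\
(N\ln N)^{-\frac{2s}{4s+1}},&\alpha_1=\frac12,\\
N^{-\frac{2s}{4s+1}},&\alpha_1>\frac12,
\end{cases}
\qquad
\delta_N^2\asymp\begin{cases}
N^{-(\alpha_2-\alpha_1)},&\alpha_2-\alpha_1>\frac12,\\
(N\ln N)^{-1/2},&\alpha_2-\alpha_1=\frac12,\\
N^{-1/2},&\alpha_2-\alpha_1<\frac12.
\end{cases}
\]
\end{theorem}

Steps 1 and 2 depend on the law of the noise only through the dictionary, and under {\bf A.4} one dictionary serves for all noises. Let $\cK_0$ consist of the real symmetric matrices $\mathbb F^*D_k\mathbb F$ with
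\begin{equation}\label{dict0}
k_l=\min\big\{1,\ r^2(N/[l])^{1-\alpha}\big\}\,\II([l]\le aN),\qquad
r,a\in\cR,\quad\alpha\in[0,1]\cap(\ln N)^{-1}\mathbb Z .
\end{equation}

\begin{theorem}\label{th:blind}
Let Assumptions {\bf A.1}, {\bf A.3} and {\bf A.4} hold, and take $\cK=\cK_0$. Then $\widehat\varphi$ uses none of $s,A,\sigma,\alpha_1,\alpha_2,w_1,w_2$, and it satisfies \eqref{up1}. It therefore attains the lower bound \eqref{low2}, which holds even when all of these are known.
\end{theorem}

\begin{remark}
The two memories act in opposite directions. The exponent of $\rho_N^2$ rises from $2s/(4s+1)$ to the regression exponent $2s/(2s+1)$ as $\alpha_1$ falls from $1/2$ to $0$. Additive memory can only limit this gain. For example, if $\alpha_1=\alpha_2=\alpha<1/2$, the squared rate stops at $N^{-1/2}$ once $s\ge(1-\alpha)/(2-4\alpha)$.
\end{remark}

\begin{remark}
Benhaddou~(2020) states a lower bound for $f^2$ that deteriorates under strong memory. That bound assumes that every eigenvalue of $\Gamma_k$ has order $N^{1-\alpha_k}$. Since $\Tr\Gamma_k=N$, this is impossible for $\alpha_k<1$, so the bound does not apply to the processes considered here.
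\end{remark}

\begin{remark}
Theorem~\ref{th:lower} also bounds the mean squared risk from below. Our upper bounds are in probability, and we do not claim them in mean square. We also do not claim that Step 3 can be carried out at the same rate with unknown covariances.
\end{remark}

\section{Proofs}

Besides the inequalities of Fano and Le Cam (Tsybakov~(2009), Chapter 2), we use the following known results.

\begin{lemma}\label{lem:tools}
The constants in this lemma are universal.

(i) (Bandeira, Boedihardjo and van Handel~(2023), Theorems 1.2 and 1.4; Brailovskaya and van Handel~(2024).) Let $Y$ be a centered real $p_1\times p_2$ random matrix and $p=p_1+p_2$. Put
\[
\varsigma^2=\|\EE YY^T\|_{sp}\vee\|\EE Y^TY\|_{sp},\qquad
\upsilon^2=\sup_{\|Q\|_F\le1}\EE\,[\Tr(Q^TY)]^2 .
\]
If $Y$ is Gaussian, then $\EE\|Y\|_{sp}\le C(\varsigma+\upsilon\ln^{3/2}p)$. If $Y$ is a sum of independent centered matrices of spectral norm at most $B_0$, then $\EE\|Y\|_{sp}\le C(\varsigma+\upsilon\ln^{3/2}p+B_0\ln^2p)$.

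(ii) (de la Pe\~na~(1992).) If the matrix $\zeta$ has independent rows, $\zeta'$ is an independent copy, and $B$ is deterministic with zero diagonal, then $\EE\|\zeta^TB\zeta\|_{sp}\le C\,\EE\|\zeta^TB\zeta'\|_{sp}$.

(iii) (Carbery and Wright~(2001).) A quadratic form $q$ in a Gaussian vector, with $\EE q^2>0$, satisfies $\Pr(|q|\le x(\EE q^2)^{1/2})\le C\sqrt x$.
\end{lemma}

The form of (i) given here follows from the cited theorems by self-adjoint dilation and Young's inequality.

\medskip\noindent
{\bf Proof of Theorem~\ref{th:lower}.} We first show that, if $\|f_0\|_\infty\vee\|f_1\|_\infty\le x$, the Kullback divergence satisfies
\begin{equation}\label{KL}
\mathrm{KL}(P_{f_1},P_{f_0})\le C\|f_1-f_0\|_\infty^2\,J(x).
\end{equation}
Since $\Gamma_2\succeq\kappa I$, the vector $\sigma z$ is, in law, white noise of variance $\kappa\sigma^2$ plus an independent Gaussian vector. Removing the latter can only increase the divergence. By rescaling and \eqref{scal}, we may assume that the additive noise is standard white noise.

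Condition on the design. Let $D_k$ be diagonal with entries $f_k(t_i)$, and put $B_k=D_k\Gamma_1^{1/2}$ and $C_k=I+B_kB_k^T$. The sum of the two divergences between $N(0,C_0)$ and $N(0,C_1)$ equals
\begin{equation}\label{jeff}
\tfrac12\big\|C_1^{-1/2}(C_1-C_0)C_0^{-1/2}\big\|_F^2 .
\end{equation}
Now $C_1-C_0=B_1\Gamma_1^{1/2}(D_1-D_0)+(D_1-D_0)\Gamma_1^{1/2}B_0^T$ and $C_k\succeq I$. Also $B_k^TB_k\preceq x^2\Gamma_1$, so
\[
\|C_k^{-1/2}B_k\Gamma_1^{1/2}\|_F^2=\Tr\big[\Gamma_1\{I-(I+B_k^TB_k)^{-1}\}\big]
\le\Tr\big[\Gamma_1\{I-(I+x^2\Gamma_1)^{-1}\}\big]=J(x).
\]
Thus \eqref{jeff} is at most $2\|f_1-f_0\|_\infty^2J(x)$. Averaging over the design proves \eqref{KL}.

To prove \eqref{low2}, fix a nonzero smooth $\psi$ supported in $(0,1)$ with $\int\psi=0$. Let $m=\lceil J(r)^{1/(2s+1)}\rceil$, so that $m^{-s}\le\rho_N(r)\le r$. By Hoeffding's inequality and a greedy choice, there is a set of at least $e^{cm}$ vectors $\omega\in\{-1,1\}^m$ with $|\omega^T\omega'|\le m/2$ for distinct members. For these $\omega$ put
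\[
f_\omega(t)=a_1r\,\psi(2t/b-1)+a\,m^{-s}\sum_{l=0}^{m-1}\omega_l\,\psi(2mt/b-l).
\]
Choose the constant $a_1$ so large that $\|f_\omega-\bar f_\omega\|\ge r$. By Taylor's formula, the second term is within $Cam^{-s}\min\{1,(m/m')^{s_0+1}\}\le Ca(m')^{-s}$ of $\cS_{m'}$, and the first is within $Ca_1r(m')^{-s}$. Hence $f_\omega\in\cF$ if $a$ and $r_0$ are small. Since $\|f_\omega\|_\infty\le Cr$, \eqref{KL} bounds all pairwise divergences by $Ca^2m^{-2s}J(r)\le Ca^2m$.

In $L^2(dt)$ the $f_\omega$ have equal norms and are orthogonal to constants. For $\omega\ne\omega'$, both $f_\omega-f_{\omega'}$ and $f_\omega+f_{\omega'}$ have norm at least $cam^{-s}$. Two vectors of equal norm within distance $x$ of one line are, up to sign, within $2\sqrt2x$ of each other. By {\bf A.1}, for a small constant $c'$ and any $\tilde f$, the inequality $d_0(\tilde f,f_\omega)<c'am^{-s}$ therefore holds for at most one $\omega$. Fano's inequality with small $a$ gives \eqref{low2}.

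If $\rho_N\ge\delta_N$, then \eqref{low1} follows from \eqref{low2} with $r=\rho_N$. Otherwise, let $x$ attain the maximum defining $\delta_N$, and put $\epsilon=a/\sqrt{1+n(x)}$ with $a\le1/2$. Compare the constants $f_1=ax$ and $f_0=ax\sqrt{1-\epsilon}$. The covariances $f_k^2\Gamma_1+\sigma^2\Gamma_2$ can be diagonalized simultaneously by congruence, and \eqref{jeff} bounds the divergence by $C\epsilon^2n(x)\le Ca^2$. Since $d(f_0,f_1)\ge a^2\delta_N/2$, Le Cam's inequality gives \eqref{low1}. $\Box$

\medskip\noindent
{\bf Preliminaries for the upper bounds.} Fix a step $k$. Let $\cG_k$ be generated by $\eps$, $z$, the labels, and the $t_i$ with $\ell_i<k$. The orthonormal system $\Phi$ used in Step $k$ is $\cG_k$-measurable. Let $p$ be a deterministic bound on its length. Write $\tilde x_i=\chi_{ki}x_i$ for any vector $x$, and $V_i=\eps_i^2+z_i^2$. The matrix $X$ with rows $\chi_{ki}y_i\Phi(t_i)^T$ satisfies $M_k(K,\Phi)=X^TK^\circ X$ and
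\begin{equation}\label{dec}
X=\teps\,\theta^T+\sigma\tilde z\,\bar\Phi^T+\xi,\qquad\theta=\langle f,\Phi\rangle .
\end{equation}
Given $\cG_k$, the rows $\xi_i^T$ of $\xi$ are independent and centered. Since $y_i^2\le CV_i$, their conditional covariances are at most $CV_iI$. In Steps 1 and 2 we have $\bar\Phi=0$, and so
\begin{equation}\label{err}
\|M_k(K,\Phi)-q_k(K)\theta\theta^T\|_{sp}\le2|\theta|\,|\xi^TK^\circ\teps|+\|\xi^TK^\circ\xi\|_{sp}.
\end{equation}

Let $L$ be deterministic and symmetric with zero diagonal, and let $x$ be a $\cG_k$-measurable vector. Conditional independence gives
\begin{equation}\label{cond}
\EE\big[|\xi^Tx|^2\mid\cG_k\big]\le Cp\sum_iV_ix_i^2,\qquad
\EE\big[\|\xi^TL\xi\|_F^2\mid\cG_k\big]\le Cp^2\sum_{i,j}L_{ij}^2V_iV_j .
\end{equation}
Centered jointly Gaussian variables satisfy $\EE U^2U'^2\le3\,\EE U^2\,\EE U'^2$. Let $x,x'\in\{\eps,z\}$ have covariances $\Gamma,\Gamma'$. The vector $\tilde x$ is Gaussian given the labels, and its unconditional covariance is $\Gamma+2I$. Hence
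\begin{equation}\label{mom1}
\EE|\xi^TL\tilde x|^2\le Cp\Tr[L(\Gamma+I)L],\qquad\EE\|\xi^TL\xi\|_F^2\le Cp^2\|L\|_F^2 .
\end{equation}
The variables $\chi_{ki}-1$ are independent and centered. Expanding in them in the same way gives the first of the bounds
\begin{equation}\label{mom2}
\EE(\tilde x^TL\tilde x'-x^TLx')^2\le C\Tr[L(\Gamma+\Gamma'+I)L],\qquad
\Var(x^TLx')\le2\Tr(L\Gamma L\Gamma').
\end{equation}
The second is the usual formula for Gaussian quadratic and bilinear forms.

If $M=q\theta\theta^T+E$ is symmetric, then
\begin{equation}\label{pert}
\dist(\theta,\RR\bv(M))\le\frac{2\|E\|_{sp}}{|q|\,|\theta|}.
\end{equation}
This is trivial if $\|E\|_{sp}\ge|q||\theta|^2/2$. Otherwise $\|M\|_{sp}\ge|q||\theta|^2/2$, and projecting the eigenvalue equation onto $\theta^\perp$ bounds the sine of the angle between $\theta$ and $\bv(M)$ by $\|E\|_{sp}/\|M\|_{sp}$.

Finally, by {\bf A.2} there is a lag $h\ge1$ with $\gamma_1(h)\ne0$. Let $S_{ij}=\frac12\operatorname{sign}(\gamma_1(h))\,\II(|i-j|=h)$. Then
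\begin{equation}\label{shift}
\diag S=0,\qquad\|S\|_{sp}\le1,\qquad\Tr(S\Gamma_1)=(N-h)|\gamma_1(h)|\ge cN .
\end{equation}

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:signal}.} We have $K_r\preceq r^2\Gamma_1$, $\|K_r\|_F^2\le r^2J(r)$ and $\Tr(K_r\Gamma_1)=J(r)$. These give the upper bounds in \eqref{match}. Since $\sum(\mu_j-1)=0$,
\[
\Tr(K_r^\circ\Gamma_1)=\Tr[K_r(\Gamma_1-I)]=\frac{r^2G}{1+r^2},\qquad
G=\sum_j\frac{(\mu_j-1)^2}{1+r^2\mu_j}.
\]
By \eqref{shift}, $\sum|\mu_j-1|\ge\Tr[S(\Gamma_1-I)]\ge cN$. The Cauchy--Schwarz inequality gives $G\ge(cN)^2/(2N)$. Therefore $J(r)\le2r^2(G+N)\le Cr^2G$, and $K_r$ is matched to $r$.

Now let $K$ be any matrix matched to $r$. By \eqref{range}, $\Tr K\le CNr^2\le CJ(r)$, so $\Tr(K\Gamma_1)\le CJ(r)$. As $K^2\preceq K$,
\begin{equation}\label{KGK}
\Tr[K^\circ(\Gamma_1+I)K^\circ]\le2\Tr(K\Gamma_1)+3\|K\|_F^2\le CJ(r).
\end{equation}
The form $q=\eps^TK^\circ\eps$ has mean at least $cJ(r)$. Lemma~\ref{lem:tools}(iii) gives $\Pr(|q|\le2xJ(r))\le C\sqrt x$. By \eqref{mom2} and \eqref{KGK}, $\EE(q_k(K)-q)^2\le CJ(r)$. Chebyshev's inequality finishes the proof. $\Box$

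\medskip\noindent
{\bf Proof of Lemma~\ref{lem:noise}.} Here $p\le Cm$. By \eqref{mom1} and \eqref{KGK}, the first term in \eqref{err} is $O_P(|\theta|\sqrt{mJ(r)})$. It remains to bound $\|\xi^TK^\circ\xi\|_{sp}$.

We first work conditionally on $\cG_1$. Equivalence of norms for polynomials on one cell gives $|\Phi_m(t)|^2\le\sup\{\varphi(t)^2:\varphi\in\cS_m,\ \|\varphi\|=1\}\le Cm$. So the vectors $\zeta_i=\xi_i/\sqrt{V_i}$ are independent and centered, with $\EE\zeta_i\zeta_i^T\preceq CI$ and $|\zeta_i|^2\le Cm$. Let $\zeta$ have rows $\zeta_i^T$. Then $\xi^TK^\circ\xi=\zeta^TB\zeta$, where $B=D_V^{1/2}K^\circ D_V^{1/2}$.

Let $W$ be a fixed matrix with at most $CN$ rows and columns $W_1,\dots,W_N$, and put $W_*=\max_i|W_i|$. The matrix $Y=W\zeta=\sum_iW_i\zeta_i^T$ satisfies
\[
\EE YY^T\preceq CmWW^T,\qquad\EE Y^TY\preceq C\|W\|_F^2I,\qquad
\EE[\Tr(Q^TY)]^2\le C\|W\|_{sp}^2\|Q\|_F^2 .
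\]
Its summands have norm at most $C\sqrt m\,W_*$. Since $m\ge\ln^3N$, Lemma~\ref{lem:tools}(i) yields
\begin{equation}\label{lin}
\EE\|W\zeta\|_{sp}\le C\big(\|W\|_F+\sqrt m\,\|W\|_{sp}+\sqrt m\,W_*\ln^2N\big).
\end{equation}
Use Lemma~\ref{lem:tools}(ii), and apply \eqref{lin} to $\zeta'$ with $W=\zeta^TB$, which has rank at most $Cm$. This gives
\[
\EE\|\zeta^TB\zeta\|_{sp}\le C\sqrt m\,\Big(\EE\|B\zeta\|_{sp}+\ln^2N\ \EE\max_j\Big|\sum_iB_{ij}\zeta_i\Big|\Big).
\]
Each norm in the maximum has mean at most $C\sqrt m\,B_*$. By the bounded differences inequality, it is sub-Gaussian on the same scale. So the maximum has mean at most $CB_*\sqrt{m\ln N}$. Applying \eqref{lin} again with $W=B$, we obtain
\begin{equation}\label{quad}
\EE\big[\|\xi^TK^\circ\xi\|_{sp}\mid\cG_1\big]\le C\big(\sqrt m\,\|B\|_F+m\|B\|_{sp}+mB_*\ln^3N\big).
\end{equation}

We now remove the conditioning. First, $\EE\|B\|_F^2\le C\|K\|_F^2\le Cr^2J(r)$. Next, $\max_iV_i=O_P(\ln N)$ and $(K^2)_{ii}\le K_{ii}\le Cr^2$, so $B_*=O_P(r\ln N)$. Lastly,
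\[
\|B\|_{sp}\le\|D_\eps K^{1/2}\|_{sp}^2+\|D_zK^{1/2}\|_{sp}^2+Cr^2\max_iV_i .
\]
Let $x\in\{\eps,z\}$ have spectral density $w$, and put $\Lambda=N^{\eta/2}$. In law, $x=x'+x''$, where $x'$ and $x''$ are independent stationary Gaussian sequences with spectral densities $w\,\II(w\le\Lambda)$ and $w\,\II(w>\Lambda)$. By {\bf A.2}, $\Var(x_i'')\le C/\ln N$, with $C$ now depending on $\eta$. Thus $\EE\|D_{x''}K^{1/2}\|_{sp}\le\EE\max_i|x_i''|\le C$.

For the Gaussian matrix $Y=D_{x'}K^{1/2}$, the relations $K\preceq I$ and $\EE D_{x'}^2\preceq I$ give $\varsigma\le1$. The covariance of $x'$ is at most $\Lambda I$, so
\[
\EE[\Tr(Q^TY)]^2\le\Lambda\sum_i\Big(\sum_jQ_{ij}(K^{1/2})_{ij}\Big)^2\le\Lambda\|Q\|_F^2\max_iK_{ii}.
\]
Lemma~\ref{lem:tools}(i) gives $\EE\|Y\|_{sp}\le C(1+r\sqrt\Lambda\ln^{3/2}N)$. Consequently $\|B\|_{sp}=O_P(1+rN^\eta)$. Substitute the three bounds in \eqref{quad} and apply Markov's inequality conditionally. $\Box$

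\medskip\noindent
{\bf Proof of Lemma~\ref{lem:scale}.} Let $G(r)$ be the maximum of $\Tr(L\Gamma_1)$ over symmetric $L$ with zero diagonal and $\|L\|_r\le1$. Then $\|L_r\|_r=1/G(r)$. Without the constraint on the diagonal, the maximum would be $\|\Sigma_r^{-1/2}\Gamma_1\Sigma_r^{-1/2}\|_F=\sqrt{n(r)}/r^2$. We show that the constraint costs only a constant factor:
\begin{equation}\label{Gr}
c\sqrt N\le G(r)\le\sqrt{n(r)}/r^2\le CG(r).
\end{equation}

Fix $\Lambda\ge8$. Let $Q$ be the spectral projection of $\Sigma_1=\Gamma_1+\Gamma_2$ onto the eigenvalues above $\Lambda$, and let $P=I-Q$. Since $Q\preceq\Sigma_1/\Lambda$, we have $Q_{ii}\le2/\Lambda$. By the Schur product theorem, the entrywise square of $P$ satisfies
\[
P\odot P=I-2D_{\diag Q}+Q\odot Q\succeq I/2 .
\]
For symmetric $K$, put $x=(P\odot P)^{-1}\diag K$ and $K^\sharp=K-PD_xP$. Then $K^\sharp$ has zero diagonal, and $|x|\le2|\diag K|$. We have $P\Sigma_rP\preceq\Lambda I$. Also $P\Gamma_1P\preceq P\Sigma_1P\preceq\Sigma_1$, whose diagonal entries equal $2$. Therefore
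\begin{equation}\label{sharp}
\|K^\sharp-K\|_r\le2\Lambda|\diag K|,\qquad
\big|\Tr[(K^\sharp-K)\Gamma_1]\big|\le4\sqrt N\,|\diag K| .
\end{equation}

Take $K=PSP$, with $S$ from \eqref{shift}. Then $\|K\|_r\le\Lambda\sqrt N$. From $S-K=QS+PSQ$ we get
\[
|\diag K|\le2\|Q\|_F\le2\sqrt{2N/\Lambda},\qquad
\big|\Tr[(S-K)\Gamma_1]\big|\le2\sqrt{N\Tr(Q\Gamma_1)} .
\]
Splitting $w_1$ at the level $\sqrt\Lambda$ shows that
\[
\frac{\Tr(Q\Gamma_1)}N\le\frac2{\sqrt\Lambda}+\frac1{2\pi}\int w_1\,\II(w_1>\sqrt\Lambda),
\]
which tends to zero as $\Lambda\to\infty$. Fix a large constant $\Lambda$. Then \eqref{shift} and \eqref{sharp} give $\Tr(K^\sharp\Gamma_1)\ge cN$ and $\|K^\sharp\|_r\le C\sqrt N$. Thus $G(r)\ge c\sqrt N$.

Next let $K$ be the unconstrained maximizer. Then $|\diag K|\le\|K\|_F\le1/\kappa$, and \eqref{sharp} gives $\sqrt{n(r)}/r^2\le CG(r)+C\sqrt N\le CG(r)$. This proves \eqref{Gr}, and in particular $n(r)\ge cNr^4$.

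Finally, apply \eqref{dec} with $\Phi=(1,\widehat\varphi)^T$, so that $\theta=\beta$ and $\bar\Phi=e_1$. For $L=L_r$,
\begin{align*}
\|T_r-\beta\beta^T\|_{sp}\le{}&|\beta|^2|\teps^TL\teps-\Tr(L\Gamma_1)|+\sigma^2|\tilde z^TL\tilde z-\Tr(L\Gamma_2)|+2\sigma|\beta|\,|\teps^TL\tilde z|\\
&+2|\beta|\,|\xi^TL\teps|+2\sigma|\xi^TL\tilde z|+\|\xi^TL\xi\|_F .
\end{align*}
Here $|\beta|\le\|f\|\le4r$. By \eqref{mom1} and \eqref{mom2}, the second moment of each term is at most $C\sum\Tr(LULU')$, the sum being over $U,U'\in\{r^2\Gamma_1,\Gamma_2,I\}$. Each of these three matrices is at most $C\Sigma_r$. So each second moment is at most $C\|L_r\|_r^2$, which is at most $Cr^4/n(r)$ by \eqref{Gr}. $\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:upper}.} Put $u=f-\bar f$, so that $R=\|u\|\le1$. If $R\le2(A+1)\rho_N$, then \eqref{up1} follows from $d_0(\widehat\varphi,f)\le R$ and \eqref{scal}. In the analysis of Steps 1 and 2 we therefore assume $R>2(A+1)\rho_N$.

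\emph{Step 1.} Take $r\in\cR\cap(R/2,R]$, and a dyadic $m$ with $J(r)^{1/(2s+1)}\le m<2J(r)^{1/(2s+1)}$. By \eqref{range}, $cN^{1/(4s+1)}\le m\le N$. With $\theta=\langle f,\Phi_m\rangle$, Assumption {\bf A.3} gives
\[
\|u-\theta^T\Phi_m\|\le A\rho_N(r)\le A\rho_N\le R/2,
\]
so $R/2\le|\theta|\le R$. Let $K\in\cK$ be matched to $r$, and take $\eta=s/(4s+1)$. Since $\sqrt{m/J(r)}\asymp\rho_N(r)\le\rho_N\le\min(r,CN^{-\eta})$, we have $m(1+rN^\eta)\le Cr\sqrt{mJ(r)}$. The error in Lemma~\ref{lem:noise} is thus $O_P(r\sqrt{mJ(r)})$. By Lemma~\ref{lem:signal}, $1/|q_1(K)|=O_P(1/J(r))$. Now \eqref{pert} and \eqref{scal} give
\begin{equation}\label{step1}
\dist(u,\cV)\le A\rho_N(r)+O_P\big(\sqrt{m/J(r)}\big)=O_P(\rho_N(R)).
\end{equation}

\emph{Step 2.} Now let $\theta=\langle f,\Phi_\cV\rangle$, whose dimension is at most $C\ln^4N$. On the event $|\theta|<R/2$ we have $d_0(\widehat\varphi,f)\le R\le2\dist(u,\cV)$, and \eqref{step1} suffices. So we work on the event $|\theta|\ge R/2$.

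In this step, $\lesssim$ denotes an inequality up to a fixed power of $\ln N$. All assertions hold outside an event whose probability tends to zero uniformly in $f$. Put
\[
\Psi=R^2J(R),\qquad x_K=|q_2(K)|\,|\theta|^2,\qquad
E_K=\|M_2(K,\Phi_\cV)-q_2(K)\theta\theta^T\|_{sp}.
\]
Note that $\Psi\ge\rho_N^{-1/s}\ge cN^{1/(4s+1)}$ and $\max_iV_i\lesssim1$. By \eqref{err}, \eqref{cond}, Markov's inequality and a union bound,
\[
E_K\lesssim R\,|K^\circ\teps|+\|K\|_F\qquad\text{for all }K\in\cK .
\]
Since $0\preceq K\preceq I$,
\[
|K^\circ\teps|^2\le2\teps^TK\teps+2\sum_iK_{ii}\teps_i^2=2q_2(K)+4\sum_iK_{ii}\teps_i^2\lesssim|q_2(K)|+\Tr K .
\]
Also $R^2\Tr K\le R^2\sqrt N\|K\|_F\le NR^4+\|K\|_F^2\le2\Psi+\|K\|_F^2$. Hence
\begin{equation}\label{self}
E_K^2\lesssim x_K+\Psi+\|K\|_F^2\qquad\text{for all }K\in\cK .
\end{equation}

Let $K'\in\cK$ be matched to some $r'\in\cR$ with $r'\asymp R/\ln N$. Lemma~\ref{lem:signal} with $x=1/\ln N$, together with \eqref{scal} and \eqref{match}, gives
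\[
x_{K'}\ge\frac{R^2J(r')}{4\ln N}\ge\frac{c\Psi}{\ln^3N},\qquad
\|K'\|_F^2\le\frac{CR^2J(r')}{\ln^2N}=o(x_{K'}).
\]
By \eqref{self}, $E_{K'}=o(x_{K'})$ too. So the criterion of Step 2 is at least $x_{K'}/2$ at $K'$, and hence at $\widehat K$. Writing $\hat x=\|M_2(\widehat K,\Phi_\cV)\|_{sp}$, we conclude that $\Psi+\|\widehat K\|_F^2\lesssim\hat x$.

Since $|x_{\widehat K}-\hat x|\le E_{\widehat K}$, \eqref{self} gives $E_{\widehat K}^2\lesssim\hat x+E_{\widehat K}$. Therefore $E_{\widehat K}\lesssim\sqrt{\hat x}$ and $x_{\widehat K}\ge\hat x/2$. By \eqref{pert},
\[
d_0(\widehat\varphi,f)-\dist(u,\cV)\le\frac{2RE_{\widehat K}}{x_{\widehat K}}\lesssim\frac R{\sqrt\Psi}=J(R)^{-1/2}.
\]
As $J(R)$ grows at least like a power of $N$, this bound is $o(\rho_N(R))$ even with its logarithmic factor. Together with \eqref{step1}, it proves \eqref{up1}.

\emph{Step 3.} Let $f\in\cF$ be arbitrary. Let $\tau$ be the rate in \eqref{up2}, and note that $\tau\ge N^{-1/2}$. For a large constant $H$, put $R_1=\|f\|$ and $R_*=R_1\vee H\tau$.

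For $r\in\cR$ with $r\ge R_*/4$, \eqref{scal} gives $r/\sqrt{1+n(r)}\le16\delta_N(R)\le16\tau$. For large $H$ this forces $n(r)\ge1$, and Lemma~\ref{lem:scale} gives $\EE\|T_r-\beta\beta^T\|_{sp}\le Cr\tau$. Summing a geometric series,
\[
\EE Z\le\frac{C\tau}{R_*},\qquad\text{where}\quad
Z=\sum_{r\in\cR,\ r\ge R_*/4}\frac{\|T_r-\beta\beta^T\|_{sp}}{r^2}.
\]
By Markov's inequality and \eqref{up1}, the event
\[
Z\le\sqrt H\,\tau/R_*,\qquad d_0(\widehat\varphi,f)\le\sqrt H\,\tau
\]
has probability arbitrarily close to one, uniformly in $f$, when $H$ and then $N$ are large. We work on this event, where $Z\le H^{-1/2}$.

For $r\ge2R_*$ we have $\|T_r\|_{sp}\le R_1^2+Zr^2<r^2$. So $\hat r<2R_*$ whenever $\hat r$ exists. If $R_1\le H\tau$, then $\|\widehat f\|\le16H\tau$, and $d(\widehat f,f)\le17H\tau$.

If $R_1>H\tau$, then $|\beta|^2=R_1^2-d_0^2(\widehat\varphi,f)\ge(1-1/H)R_1^2$. The point $r\in\cR\cap(R_1/4,R_1/2]$ satisfies $\|T_r\|_{sp}\ge|\beta|^2-Zr^2\ge r^2$. Hence $R_1/4<\hat r<2R_1$, and
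\[
\|T_{\hat r}-\beta\beta^T\|_{sp}\le Z\hat r^2\le4\sqrt H\,\tau R_1\le4R_1^2/\sqrt H .
\]
In particular, the truncation at $8\hat r$ in \eqref{est} is inactive. It follows that $|\widehat\beta|$ differs from $|\beta|$ by at most $C\sqrt H\tau$. By \eqref{pert}, $\beta$ is within $C\sqrt H\tau$ of the line through $\widehat\beta$. Thus
\[
d(\widehat f,f)\le\min_\pm|\widehat\beta\pm\beta|+d_0(\widehat\varphi,f)\le C\sqrt H\,\tau .
\]
This proves \eqref{up2}. The remaining assertions follow from Theorem~\ref{th:lower}, because $\rho_N(\cdot)$ and $\delta_N(\cdot)$ are nonincreasing. $\Box$

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:fourier}.} We use a discrete form of the argument of Stein~(1957) for power weights. Put $a=(1-\alpha_k)/2\in[0,1/2)$, $\lambda_l=2\pi l/N$ and $\hat x(\lambda)=\sum_jx_je^{-\mathrm ij\lambda}$. For $|\phi|\le\pi/N$, let $U_\phi$ map $(\hat x(\lambda_l))_l$ to $(\hat x(\lambda_l+\phi))_l$. This map is unitary, its inverse is $U_{-\phi}$, and summing a geometric series gives $|(U_\phi)_{ll'}|\le C/[l-l']$.

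Let $W$ be diagonal with entries $[l]^{-a}$. With $j=[l]$ and $j'=[l']$, the $(l,l')$ entry of $WU_\phi W^{-1}-U_\phi$ has modulus at most
\[
\frac{C\,|(j'/j)^a-1|}{1+|j-j'|}\le C(j\vee j')^{a-1}(j\wedge j')^{-a}.
\]
Since $a<1/2$, the right side multiplied by $(j')^{-1/2}$ sums over $j'\ge1$ to at most $Cj^{-1/2}$. Each value of $[l]$ occurs at most twice, so Schur's test gives $\|WU_{\pm\phi}W^{-1}\|_{sp}\le C$. Thus, uniformly in $\phi$,
\[
\sum_l[l]^{-2a}|\hat x(\lambda_l+\phi)|^2\asymp\sum_l[l]^{-2a}|\hat x(\lambda_l)|^2 .
\]
Extend $w_k$ periodically. Then
\[
x^*\Gamma_kx=\frac1{2\pi}\int_{-\pi/N}^{\pi/N}\sum_l|\hat x(\lambda_l+\phi)|^2w_k(\lambda_l+\phi)\,d\phi ,
\]
and {\bf A.4} gives $c(N/[l])^{2a}\le w_k(\lambda_l+\phi)\le C(N/[l])^{2a}|N\phi|^{-2a}$. Integrating in $\phi$ proves the lemma. $\Box$

\medskip\noindent
{\bf Proof of Theorem~\ref{th:lm}.} By Theorems~\ref{th:lower} and~\ref{th:upper}, it suffices to evaluate $\rho_N$ and $\delta_N$. Put $\Delta=\alpha_2-\alpha_1\in(-1,1)$. Lemma~\ref{lem:fourier} and the Courant--Fischer principle give, for $r\le1$,
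\[
J(r)\asymp\sum_{l=1}^N(N/l)^{1-\alpha_1}\min\{1,r^2(N/l)^{1-\alpha_1}\},\qquad
n(r)\asymp\sum_{l=1}^N\min\{1,r^4(N/l)^{2\Delta}\}.
\]
If $\alpha_1>1/2$, then $J(r)\asymp Nr^2$. Otherwise, split the first sum at $l=Nr^{2/(1-\alpha_1)}$. For $N^{\alpha_1-1}\le r^2\le1$ this yields
\[
J(r)\asymp Nr^{2\alpha_1/(1-\alpha_1)}\quad(\alpha_1<\tfrac12),\qquad
J(r)\asymp Nr^2\ln(e/r)\quad(\alpha_1=\tfrac12).
\]
The stated values of $\rho_N$ lie in these ranges and satisfy $r^{2+1/s}J(r)\asymp1$. Since $J$ is increasing, this determines the order of $\rho_N$.

If $\Delta<1/2$, then $n(r)\asymp Nr^4$. If $\Delta=1/2$, then $n(r)\asymp Nr^4\ln(e\min\{N,r^{-4}\})$. If $\Delta>1/2$, then $n(r)\asymp\min\{x^2,x^{1/\Delta}\}$ with $x=r^2N^\Delta$. In these three cases, the maximum of $r^2/(1+n(r))$ has order $N^{-1/2}$, $(N\ln N)^{-1/2}$ and $N^{-\Delta}$ respectively. The last case uses $1/\Delta>1$. $\Box$

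\medskip\noindent
{\bf Proof of Theorem~\ref{th:blind}.} The dictionary $\cK_0$ has $O(\ln^3N)$ elements, all satisfying $0\preceq K\preceq I$. By Theorem~\ref{th:upper}, it suffices to find one matched to each $r\in\cR$.

In \eqref{dict0}, choose $|\alpha-\alpha_1|\le1/\ln N$ and let $a$ be a small dyadic constant. With $\omega_l=(N/[l])^{1-\alpha_1}$, we have $k_l\asymp\min\{1,r^2\omega_l\}$ for $[l]\le aN$. The terms $\omega_l\min\{1,r^2\omega_l\}$ decrease in $[l]$, and their sum over all $l$ has order $J(r)$. Hence
\[
caJ(r)\le\sum_lk_l\omega_l\le CJ(r).
\]
It follows that $K_{ii}=N^{-1}\sum k_l\le Cr^2$ and $\|K\|_F^2\le Cr^2\sum k_l\omega_l\le Cr^2J(r)$. By Lemma~\ref{lem:fourier}, $\Tr(K\Gamma_1)\asymp\sum k_l\omega_l$, with constants that do not depend on $a$. On the other hand, $\Tr K\le a^{1-\alpha_1}\sum k_l\omega_l$. For small $a$ we obtain $\Tr(K^\circ\Gamma_1)=\Tr(K\Gamma_1)-\Tr K\asymp J(r)$, which completes \eqref{match}. $\Box$

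\end{document}
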